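\documentclass[letterpaper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When Are the Edges of a Correlation Network\\ Conditionally Independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of correlations among $n$ noisy time series of length $T$ is routinely analyzed as though its edges were independent given latent vertex positions.
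We determine how far this is true when the noise is stationary and Gaussian with spectral density $f$.
Among all latent position models with bounded fourth moments that no test can distinguish from the correlation network, we find the largest share of the residual edge variance that can be treated as independent noise.
The share is $1$ if $T\gg n^2$.
For $n^{1+1/(k+1)}\ll T\ll n^{1+1/k}$ it equals the minimum of $\int f^2q(f)^2/\int f^2$ over polynomials $q$ of degree at most $k$ with $q(0)=1$.
Thus it drops from $1$ to $0$ at $T\asymp n^2$ for white noise, and passes through infinitely many phase transitions for colored noise.
We also show that the latent dimension required is of order $\min\{T,n^6/T^2\}$.
In contrast, if the latent variables may be dependent across vertices, then $T\ge n^{1+\eps}$ suffices for independent edges, at the price of perturbing the mean by a fraction of order $(n/T)^{1/6}$ of the spectral norm of the noise.
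This order is optimal.
\end{abstract}

\section{Introduction} \label{sec:intro}

Most statistical network models rest on one assumption: every vertex carries a latent variable, and the edges are independent once these variables are fixed.
This is so for the stochastic blockmodel \citep{HLL}, latent space models \citep{HRH}, the random dot product graph (RDPG) and its weighted versions \citep{Athreya,Gallagher}, and the graphon \citep{Lovasz}.

In neuroscience, finance and ecology, however, the weight of an edge is often the sample correlation between two time series \citep{Masuda}.
\citet{Levin} describes the working belief that the edges of these \emph{correlation networks} are close enough to independent for the usual models to apply.
He identifies their latent positions with Fourier coefficients and proves that the adjacency spectral embedding recovers them.
That theorem concerns one estimator.
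The belief itself concerns the law of the whole network, and it is what one needs in order to borrow tests, confidence sets or likelihoods from the edge-independent theory.
The purpose of this paper is to decide when it is correct.

It is not enough to ask whether the edges are independent given \emph{some} vertex-level variables, because given the time series they are constants.
The real question is how much of their variance can be left over as independent noise, and how many latent dimensions must be spent to achieve this.
We compare networks in total variation, and we optimize over all latent spaces, kernels and edge distributions, subject to a fourth moment bound.

Theorem~\ref{thm:share} gives the optimal share of independent noise exactly.
It is a step function of $\log T/\log n$, with steps at $2,3/2,4/3,\dots$ and with heights given by a Christoffel function of the noise spectrum.
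Theorem~\ref{thm:dim} gives the order of the latent dimension.
When $T$ is comparable to $n$, these results refute the belief in a strong sense: no positive fraction of the edge variance can be regarded as independent, whatever latent positions one introduces.
Theorem~\ref{thm:dep} shows that a weaker form of the belief is nevertheless true as soon as $T\ge n^{1+\eps}$.
These three theorems concern the network that remains when the signal is removed.
Theorem~\ref{thm:obs} treats the observed network.

{\bf Notation.}
Limits are taken as $n\to\infty$ with $T=T(n)\ge n$, and $a\ll b$ means $a/b\to0$.
Constants $c,C>0$ do not depend on $n$ and may change from line to line.
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.
The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a vector or the Schatten $p$-norm of an operator.
A network is a symmetric matrix whose diagonal is set to zero.
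For sequences of random matrices, $A\approx A'$ means that the total variation distance between their laws tends to $0$, and $A\perp A'$ means that it tends to $1$.

\section{Model Setup and Main Results} \label{sec:results}

As in \citet{Levin}, we observe series $Z_i=Z_i^\star+N_i\in\R^T$ for $1\le i\le n$, and $R_{ij}$ is the sample correlation of $Z_i$ and $Z_j$.
Let $\phi_0,\dots,\phi_{T-1}$ be the orthonormal real Fourier basis, where $\phi_0$ is constant and $\phi_t$ has frequency $\omega_t\in[0,\pi]$.

\begin{assumption} \label{as:noise}
The signals $Z_i^\star$ lie in the span of $\phi_0$ and a fixed number $d$ of other basis vectors, called the signal frequencies.
The noise is
\[
N_i=\sqrt{\nu_i}\sum_{t=0}^{T-1}\sqrt{f(\omega_t)}\,g_{ti}\,\phi_t ,
\]
where $\nu_i>0$, the function $f\ge0$ is continuous and not identically zero, and the $g_{ti}$ are i.i.d.\ standard normal and independent of the signals.
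\end{assumption}

That is, the noise is a periodic stationary Gaussian process with spectral density proportional to $f$.
Assumption~\ref{as:noise} is in force throughout.
From now on $t$ ranges over the $T-d-1$ \emph{residual} frequencies, and we put
\[
f_t=f(\omega_t),\qquad
m_j=\frac1\pi\int_0^\pi f^j,\qquad
\theta=\Big(\sum_t f_t^2\Big)^{-1/2}\asymp T^{-1/2},\qquad
\tau=\Big(\theta\sum_tf_t\Big)^2\asymp T .
\]
Center $Z_i$ and scale it to unit length.
Let $x_i\in\R^d$ be its coordinates at the signal frequencies.
Write its residual coordinates as $b_iu_i$, where $b_i=(1-\|x_i\|^2)^{1/2}$ and $\|u_i\|=1$.
Then for $i\ne j$,
\begin{equation} \label{eq:decomp}
R_{ij}=\ip{x_i}{x_j}+\frac{b_ib_j}{\sqrt\tau}\,W_{ij},
\qquad W_{ij}=\sqrt\tau\,\ip{u_i}{u_j}.
\end{equation}
The first term is the mean of an RDPG whose positions are noisy Fourier coefficients.
The \emph{residual network} $W$ is the part that an edge-independent analysis treats as independent noise.
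Its entries have mean zero and variance $1+o(1)$, and its law depends on neither the values of the signals nor the $\nu_i$.

A \emph{latent position model} is a network $A$ generated as follows.
Draw $\xi_1,\dots,\xi_n$ i.i.d.\ from an arbitrary probability space.
Given these, draw the $A_{ij}$, $i<j$, independently from laws that depend symmetrically on $(\xi_i,\xi_j)$.
Every ingredient may depend on $n$.
The \emph{kernel} and the \emph{independent variance} of the model are
\[
K(\xi_1,\xi_2)=\E[A_{12}\mid\xi_1,\xi_2],
\qquad
\sigma^2=\E\Var(A_{12}\mid\xi_1,\xi_2).
\]
Its \emph{dimension} is the rank of $K$ as an integral operator.
We call the model \emph{regular} if $\E[A_{12}^4\mid\xi_1]\le B^2$ almost surely for a constant $B$.
We call it a \emph{Gaussian RDPG} if $K$ is a Euclidean inner product of vertex positions and the edges are conditionally Gaussian.
The network $W$ is itself a regular model, with $\sigma^2=0$ and dimension less than $T$.
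We ask two questions about regular models with $A\approx W$:
\begin{enumerate}
\item How large can $\sigma^2$ be? Approximate edge independence means $\sigma^2\to1$.
\item How small can the dimension be?
\end{enumerate}

\subsection{The share of independent noise}

For $k\ge0$, define
\begin{equation} \label{eq:Lambda}
\Lambda_k=\min\left\{\frac{\int_0^\pi f^2\,q(f)^2}{\int_0^\pi f^2}\;:\;
q\text{ a real polynomial},\ \deg q\le k,\ q(0)=1\right\}.
\end{equation}
For example, $\Lambda_0=1$ and $\Lambda_1=1-m_3^2/(m_2m_4)$.
The following is our main result.
All four theorems are proved in Appendix~\ref{apx:main}.

\begin{theorem} \label{thm:share}
Fix an integer $k\ge0$.
\begin{enumerate}[(a)]
\item Suppose $T\ll n^{1+1/k}$, with no condition if $k=0$.
Then every regular latent position model with $\liminf\sigma^2>\Lambda_k$ satisfies $A\perp W$.
\item Suppose $T\gg n^{1+1/(k+1)}$ and $0<s<\Lambda_k$.
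Then there is a regular Gaussian RDPG with $\sigma^2\to s$ and $A\approx W$.
\end{enumerate}
Thus for $n^{1+1/(k+1)}\ll T\ll n^{1+1/k}$, the optimal share of independent noise is exactly $\Lambda_k$.
\end{theorem}

To see where $\Lambda_k$ comes from, attach to a model the measure $\sigma^2\delta_0+\sum_\lambda\lambda^2\delta_{\lambda/\theta}$, where $\lambda$ ranges over the eigenvalues of $K$.
Independent noise is the atom of this measure at zero.
When $T\ll n^{1+1/k}$, cycle counts in a single network reveal its moments up to order $2k$.
The largest atom compatible with these moments is the Christoffel function \eqref{eq:Lambda}.
Part (b) says that the law of the network imposes no further constraint on the atom.

\begin{remark} \label{rem:regular}
Regularity prevents very rare large weights from inflating $\sigma^2$, and it can be dropped at the cost of a logarithm.
Clip the weights of an arbitrary latent position model at $\pm C\sqrt{\log n}$, an operation that leaves $W$ unchanged with high probability.
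Our proof, run with $B=C^2\log n$, gives part (a) for the independent variance of the clipped model whenever $T\ll(n/\log n)^{1+1/k}$.
\end{remark}

\subsection{The latent dimension}

Put $r_\star=\min\{T,\,n^6/T^2\}$.

\begin{theorem} \label{thm:dim}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose $T\ll n^3$.
Then every regular latent position model of dimension $r\ll r_\star$ satisfies $A\perp W$.
\item Suppose $n^2\ll T\le n^{3-\eps}$ for a fixed $\eps>0$, and $r_\star\ll r\ll T$.
Then there is a regular Gaussian RDPG of dimension at most $r$ with $\sigma^2\to1$ and $A\approx W$.
\end{enumerate}
\end{theorem}

When $T=O(n^2)$, the order $r_\star\asymp T$ is attained by $W$ itself.
In that range, no model improves by more than a constant factor on using the whole time series as the latent position.
A dimension below $n$ requires $T\gtrsim n^{5/2}$, and a bounded dimension requires $T\gtrsim n^3$.

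\subsection{Dependent latent variables}

Many results on spectral methods use only that $A=P+E$, where the entries of $E$ are centered and independent given some latent object that determines $P$.
They do not require $P$ to come from i.i.d.\ vertex variables.
Call such a network \emph{conditionally edge-independent with mean $P$}.
In this larger class the answer is very different.

\begin{theorem} \label{thm:dep}
Let $\lambda_\star=(n/T)^{1/6}$.
\begin{enumerate}[(a)]
\item Suppose $T\ll n^3$.
Let $A$ be conditionally edge-independent, with bounded conditional variances and $\|P\|\le\lambda\sqrt n$, where $\lambda\ll\lambda_\star$.
Then $A\perp W$.
\item Suppose $T\ge n^{1+\eps}$ for a fixed $\eps>0$.
Then there is a conditionally edge-independent network $A\approx W$ with $\|P\|\le C\lambda_\star\sqrt n$.
Its edges are conditionally Gaussian, with variances that are at most $4$ and uniformly $1+o_P(1)$.
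\end{enumerate}
\end{theorem}

The independent noise in part (b) has spectral norm of order $\sqrt n$.
Hence all of the dependence can be moved into a perturbation of the mean that is negligible in comparison.
By Theorem~\ref{thm:share}, i.i.d.\ latent positions cannot generate such a perturbation when $T\ll n^2$.

\subsection{The observed network}

The constructions above extend to $R$ for any signal.
For the converse statements, a test that sees only $R$ must be able to remove the signal, and we ask that the signal be well conditioned.

\begin{assumption} \label{as:signal}
The centered signals have the form $\sqrt{T\gamma\nu_i}\,\zeta_i$, where $\gamma\ge c$ may grow with $n$.
The $\zeta_i$ are i.i.d.\ unit vectors whose second moment matrix on the signal frequencies is at least $cI$.
\end{assumption}

Up to a constant, $\gamma$ is the signal-to-noise ratio of \citet{Levin}.
Put $\beta=m_1/(m_1+\gamma)$ and $\eta=\beta/\sqrt\tau$, so that $\eta$ is the scale of the second term in \eqref{eq:decomp}.

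\begin{theorem} \label{thm:obs}
\leavevmode
\begin{enumerate}[(i)]
\item Let the signals and the $\nu_i$ be arbitrary, and let $A$ be any of the networks in part (b) of Theorems~\ref{thm:share}--\ref{thm:dep}.
Then one can add latent variables $x_i',b_i'$ to the model, keeping the edges conditionally independent, so that $R\approx[\ip{x_i'}{x_j'}+b_i'b_j'A_{ij}/\sqrt\tau]$.
\item Under Assumption~\ref{as:signal}, consider networks $R'_{ij}=\ip{x_i'}{x_j'}+\eta A_{ij}$, where $A$ is a latent position model and $x_i'=x'(\xi_i)$ lies in the unit ball of $\R^d$.
Then Theorems~\ref{thm:share} and~\ref{thm:dim} hold with $R'\perp R$ (for every $x'$) in place of $A\perp W$, and with $R'\approx R$ (for some $x'$) in place of $A\approx W$.
\end{enumerate}
\end{theorem}

The closest earlier work compares a Wishart matrix with one fixed alternative, a Gaussian matrix with independent entries.
\citet{BDER} and \citet{JiangLi} located that transition at $T\asymp n^3$.
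\citet{EldanMikulincer} and \citet{BBHaniso} treated unequal weights $f_t$, and \citet{BBHmask} treated subsets of the entries.
In our terms these papers concern models of dimension zero, which is the endpoint $r_\star\asymp1$ of Theorem~\ref{thm:dim}.
\citet{CW} approximate the Wishart law by a sequence of explicit densities, valid for $T\gg n^{(j+3)/(j+1)}$, $j\ge0$.
Our thresholds are the members of this sequence with $j$ odd, but their approximations are not edge-independent models.
\citet{BH} remove the dependence in spiked covariance data by a randomized transformation, whereas we leave the network as it is.

Several of our tools have precedents.
Triangle counts are the test statistic of \citet{BDER}.
Longer cycles were used by \citet{LNW} and \citet{KV} to estimate the spectral moments of a covariance matrix, and Lemma~\ref{lem:cycle} extends their sample size requirement from Gram matrices to every regular latent position model.
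\citet{BBHaniso} change one weight of a Wishart matrix at a time and add up the errors; in Lemma~\ref{lem:compare} we make these errors cancel.
Theorem~\ref{thm:dep}(b) was suggested by the failure of Cram\'er's theorem in free probability \citep{BV}, although the proof does not use that result.

\section{Examples} \label{sec:examples}

We illustrate Theorem~\ref{thm:share} by computing $\Lambda_k$ for some standard noise models.

\subsection{White noise}

If $f\equiv1$, the polynomial $q(x)=1-x$ gives $\Lambda_1=0$.
The transition is all-or-nothing.
Essentially all of the edge variance can be treated as independent if $T\gg n^2$, and none of it can if $T\ll n^2$.

\subsection{Colored noise}

For differenced white noise, $f(\omega)=2-2\cos\omega$.
Then \eqref{eq:Lambda} is the Christoffel function at the endpoint $0$ of the normalized Jacobi weight $x^{3/2}(4-x)^{-1/2}$.
The formula of \citet[Section 4.5]{Szego} gives $\Lambda_k=1/\binom{2k+5}{5}$:
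\begin{center}
\begin{tabular}{c|cccc}
$\lim\log T/\log n$ & $(2,\infty)$ & $(3/2,2)$ & $(4/3,3/2)$ & $(5/4,4/3)$\\ \hline
independent share & $1$ & $1/21$ & $1/126$ & $1/462$
\end{tabular}
\end{center}
For first-order autoregressive noise with unit variance and coefficient $1/2$, we have $(m_2,m_3,m_4)=(5/3,\,11/3,\,245/27)$, so $\Lambda_1=136/1225$, or about $11\%$.

For every nonconstant $f$, all of the $\Lambda_k$ are positive, since $f$ takes infinitely many values.
For every $f$, the choice $q(x)=(1-x/\max f)^k$ shows that $\Lambda_k\to0$.
So colored noise always produces infinitely many transitions, and the independent share always vanishes when $T=n^{1+o(1)}$.

\section{Discussion and Conclusion} \label{sec:conclusion}

The claim that a correlation network has approximately independent edges has three readings, with three different thresholds.
If the latent positions must have bounded dimension, the threshold is $T\asymp n^3$.
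If they may be arbitrary i.i.d.\ variables, it is $T\asymp n^2$, and below that point the attainable share is $\Lambda_k$.
If they may be dependent, $T\ge n^{1+\eps}$ is enough.
Guarantees that tolerate a spectrally small change in the mean therefore carry over to correlation networks long before the i.i.d.\ latent position model is valid.

Some questions remain open.
We have not determined the share in the critical windows $T\asymp n^{1+1/k}$, nor whether Theorem~\ref{thm:dep}(b) holds for all $T\gg n$.
Our constructions use Gaussian noise with a common spectral shape, which is narrower than the subgaussian class of \citet{Levin}.
Finally, the constructions pass to thresholded networks, because thresholding cannot increase total variation, but we do not know the optimal share there.

\newpage
\appendix

\section{Controlling Cycle Counts} \label{apx:cycles}

This appendix supplies the test statistics for the impossibility results.
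For a fixed $j\ge2$, let $\cC_j$ be the average of $A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ji_1}$ over all ordered $j$-tuples of distinct vertices.

\begin{lemma} \label{lem:cycle}
Let $A$ be a latent position model with $\E[A_{12}^4\mid\xi_1]\le B^2$.
Then $\E\,\cC_2=\tr K^2+\sigma^2$ and $\Var\cC_2\le CB^2/n$.
For $j\ge3$,
\[
\E\,\cC_j=\tr K^j,\qquad
\Var\cC_j\le C\sum_{v=1}^j(B/n)^v\,\|K\|_j^{2(j-v)},
\]
where $C$ depends only on $j$.
In particular, if the model is regular, $j\ge3$ and $M\ge\max\{\|K\|_j,n^{-1/2}\}$, then
\begin{equation} \label{eq:cycle}
\cC_j=\tr K^j+O_P\big(M^{j-1}/\sqrt n\big).
\end{equation}
\end{lemma}

\begin{proof}
The means follow by conditioning on the latent variables.
Tuples with no common vertex give independent terms, and a fraction at most $Cn^{-v}$ of pairs of tuples have exactly $v$ common vertices.
This settles $j=2$.

Let $j\ge3$, and let $Y,Y'$ be the products along two cycles with $v\ge1$ common vertices.
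Let $\cF$ be generated by the latent variables of the common vertices and the edges among them.
Given $\cF$, the variables $Y$ and $Y'$ are independent.
By the Cauchy--Schwarz inequality, it therefore suffices to prove
\begin{equation} \label{eq:condcycle}
\E\big(\E[Y\mid\cF]\big)^2\le B^v\|K\|_j^{2(j-v)}.
\end{equation}
Put $k_x=K(x,\cdot)$, so that $\|k_x\|_{L^2}^2\le B$ by Jensen's inequality.
For $\ell\ge2$ the operator $K^\ell$ has kernel $K^\ell(x,y)=\ip{k_x}{K^{\ell-2}k_y}$.
If $v=1$, then $\E[Y\mid\cF]=K^j(\xi,\xi)$.
Its absolute value is at most $B\|K\|^{j-2}$ and has mean at most $\|K\|_j^j$, which gives \eqref{eq:condcycle}.

If $v\ge2$, the common vertices cut the first cycle into arcs of lengths $\ell_1,\dots,\ell_v$ with sum $j$.
Define kernels
\[
Q_1(x,y)=\E[A_{12}^2\mid\xi_1=x,\xi_2=y],
\qquad Q_\ell(x,y)=\big(K^\ell(x,y)\big)^2\quad(\ell\ge2).
\]
Integrating out the interior vertices of the arcs shows that the left side of \eqref{eq:condcycle} equals $\tr(Q_{\ell_1}\cdots Q_{\ell_v})$.
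By H\"older's inequality for Schatten norms, this is at most $\prod_s\|Q_{\ell_s}\|_{j/\ell_s}$.
We have $\|Q_1\|_j\le\|Q_1\|_2\le B$.

For $\ell\ge2$ we use the Schur multiplier bound: multiplying a kernel pointwise by $\ip{\alpha_x}{\alpha'_y}$ increases each Schatten norm by a factor of at most $\sup\|\alpha_x\|\sup\|\alpha'_y\|$.
Indeed, the product with a kernel $Q$ is $V_\alpha^*(Q\otimes I)V_{\alpha'}$, where $(V_\alpha h)(x)=h(x)\alpha_x$.
This proves the bound for the operator norm, and duality and interpolation give the other norms.
Hence
\[
\|Q_\ell\|_{j/\ell}\le B\|K\|^{\ell-2}\|K^\ell\|_{j/\ell}\le B\|K\|_j^{2\ell-2}.
\]
Taking the product over the arcs proves \eqref{eq:condcycle}.
Chebyshev's inequality gives \eqref{eq:cycle}.
\end{proof}

\begin{lemma} \label{lem:truth}
The network $W$ is a regular latent position model.
The nonzero eigenvalues of its kernel $K_0$ are $\theta f_t(1+o(1))$, uniformly in $t$.
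Consequently, for $j\ge2$,
\[
\tr K_0^j=\|K_0\|_j^j=\theta^{j-2}\big(m_j/m_2+o(1)\big).
\]
\end{lemma}

\begin{proof}
The $u_i$ are i.i.d.\ copies of $z/\|z\|$, where $z_t=\sqrt{f_t}\,g_t$ with standard normal $g_t$.
A positive fraction of the $f_t$ are bounded below, so $\E\|z\|^{-8}\le CT^{-4}$.
Also $\E\ip{u}{z}^8\le C$ for every unit vector $u$.
The Cauchy--Schwarz inequality now gives regularity.

The nonzero eigenvalues of $K_0$ are those of $\sqrt\tau\,\E u_1u_1^\top$.
By sign symmetry this matrix is diagonal, with entries $\theta f_t\,\E[g_t^2\sum_sf_s/\|z\|^2]$.
Finally, $\sum_sf_s/\|z\|^2\to1$ in $L^2$, and $T^{-1}\sum_tf_t^j\to m_j$.
\end{proof}

\section{Comparing Weighted Wishart Matrices} \label{apx:wishart}

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^n$.
Let $G$ be an independent matrix from the Gaussian orthogonal ensemble, with variance $1$ off the diagonal and $2$ on it.
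For nonnegative weights $a=(a_t)$ and $v\ge0$, define
\[
S(a,v)=\sum_ta_t(g_tg_t^\top-I)+\sqrt v\,G .
\]
We write $a^0_t=\theta f_t$ and $S^0=S(a^0,0)$, so that $\|a^0\|_2=1$.
Bernstein's inequality and a net argument \citep[Chapters 2 and 4]{Vershynin} show that, with probability at least $1-2e^{-x}$,
\begin{equation} \label{eq:norm}
\|S(a,0)\|\le C\big(\|a\|_2\sqrt{n+x}+\|a\|_\infty(n+x)\big).
\end{equation}
Given a constant $\eps>0$, call a weight \emph{typical} if it lies in $[\eps T^{-1/2},\eps^{-1}T^{-1/2}]$.
For small $\eps$, at least $\eps T$ of the weights $a_t^0$ are typical.

A \emph{test function} is a smooth function $h$ on symmetric matrices with $|h|\le1$ and with bounded derivatives of every order.
Such functions determine total variation distance.
Let $\partial$ be the matrix of operators $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}$, so that $\partial h$ is the gradient of $h$ for the Frobenius inner product.
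We write $\partial^j$ for the matrix power, and $\nabla^\ell h$ for the array of all derivatives $\partial_{i_1j_1}\cdots\partial_{i_\ell j_\ell}h$.
Say that a random matrix $Y$ \emph{smooths} if, for each fixed $\ell$ and all large $n$,
\[
\|\E\,\nabla^\ell h(X+Y)\|_F\le C_\ell
\quad\text{for every symmetric $X$ and every test function $h$.}
\]
Adding an independent matrix to $Y$ preserves this property.

\begin{lemma} \label{lem:smooth}
Suppose $T\gg n$.
If $v\ge c$, or if at least $cT$ of the weights are typical, then $S(a,v)$ smooths.
\end{lemma}

\begin{proof}
Say that $Y$ has a \emph{score} $\Xi$ if, for all $X$, $H$ and $h$,
\[
\E\,\partial h(X+Y)=\E[\Xi\,h(X+Y)],\qquad \E\ip{\Xi}{H}^2\le C\|H\|_F^2 .
\]
Suppose $Y$ is a sum of $\ell$ independent matrices with scores $\Xi_1,\dots,\Xi_\ell$.
Then $\E\nabla^\ell h(X+Y)=\E[\Xi_1\otimes\dots\otimes\Xi_\ell\;h(X+Y)]$.
The second moment operator of this tensor product has norm at most $C^\ell$, so the right side has Frobenius norm at most $C^{\ell/2}$.
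After splitting $S(a,v)$ into $\ell$ pieces and an independent remainder, we need only find a score for one piece.

The matrix $\sqrt{v/\ell}\,G$ has score $G/(2\sqrt{v/\ell})$.
Otherwise the piece is $\Gamma\Omega\Gamma^\top$ plus a constant.
Here $\Gamma$ is an $n\times p$ standard Gaussian matrix with $p\asymp T$, and $\Omega$ is diagonal with typical entries.
Let $s$ be the least singular value of $\Gamma$.
Since $p\ge2n$, we have $\E s^{-4}\le CT^{-2}$ \citep[from the tail bound of][]{ChenDongarra}.
For symmetric $H$, put
\[
U=(\Gamma\Gamma^\top)^{-1}\Gamma,\qquad V=\tfrac12HU\Omega^{-1}.
\]
The derivative of $\Gamma\Omega\Gamma^\top$ in the direction $V$ is $H$, and $\|V\|_F\le C\sqrt T\|H\|_F/s$.
The derivative of $U$ in a direction $\Delta$ is
\[
(\Gamma\Gamma^\top)^{-1}\Delta(I-\Gamma^\top U)-U\Delta^\top U .
\]
A map $\Delta\mapsto M_1\Delta M_2$ has Hilbert--Schmidt norm $\|M_1\|_F\|M_2\|_F$.
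So the Jacobian of $V$ satisfies $\|DV\|_F\le C\sqrt T(\sqrt p+\sqrt n)\|H\|_F/s^2$.

Gaussian integration by parts gives $\E\ip{\partial h}{H}=\E[h\,\delta(V)]$, where the divergence $\delta(V)$ is linear in $H$.
By \citet[Proposition 1.3.1]{Nualart},
\[
\E\,\delta(V)^2\le\E\|V\|_F^2+\E\|DV\|_F^2\le C\|H\|_F^2 .
\]
Thus $\ip{\Xi}{H}=\delta(V)$ defines a score.
\end{proof}

\begin{lemma} \label{lem:compare}
Fix $\eps\in(0,1)$ and put $L=\lceil3/\eps\rceil$.
Suppose $n\le T^{1-\eps}$, $p\le T/\eps$ and $v\in[\eps,1]$.
Let $a,a'\in[0,T^{-\eps}n^{-1/2}]^p$, and suppose at least $\eps T$ entries of $a$ are typical.
Put
\[
\delta_j=\sum_t(a_t')^j-\sum_ta_t^j+v\,\mathbf 1\{j=2\}.
\]
Then the total variation distance between $S(a,0)$ and $S(a',v)$ is at most
\[
C\sum_{j=2}^Ln^{j/2}|\delta_j|+C/T .
\]
\end{lemma}

\begin{proof}
Let $\cL_j=(2^{j-1}/j)\tr(\partial^j)$.
These operators commute.
A product $\cL_{j_1}\cdots\cL_{j_m}h$ is a constant times a sum of $n^\ell$ distinct entries of $\nabla^\ell h$, where $\ell=j_1+\dots+j_m$.
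Hence, if $S$ smooths,
\begin{equation} \label{eq:Lbound}
|\E\,\cL_{j_1}\cdots\cL_{j_m}h(S)|\le Cn^{(j_1+\dots+j_m)/2}.
\end{equation}

\emph{Derivatives in the parameters.}
Evaluate all functions at $S(a,v)$.
The heat equation gives $\frac{\partial}{\partial v}\E h=\E\,\cL_2h$.
Also $\frac{\partial}{\partial a_t}\E h=\E[g_t^\top(\partial h)g_t-\tr\partial h]$, and integration by parts in $g_t$ gives
\[
\E[g_t^\top(\partial^jh)g_t]=\E\tr(\partial^j)h+2a_t\,\E[g_t^\top(\partial^{j+1}h)g_t].
\]
Iterating,
\begin{equation} \label{eq:da}
\frac{\partial}{\partial a_t}\E h
=\sum_{j=2}^Lja_t^{j-1}\,\E\,\cL_jh+(2a_t)^L\,\E[g_t^\top(\partial^{L+1}h)g_t].
\end{equation}

\emph{The path.}
We use Steinitz's lemma in the following form \citep{GS}.
Any $p$ vectors in $[-1,1]^L$ can be ordered so that, for every $u$, the sum of the first $u$ is within $2L$ of $u/p$ times the total, in each coordinate.
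Apply it to the vectors whose coordinates are $T^\eps n^{j/2}((a_t')^j-a_t^j)$ for $2\le j\le L$, together with the indicator that $a_t$ is typical.

In this order, let $a_t(s)$ move linearly from $a_t$ to $a_t'$ while $s\in[t-1,t]$.
Put $S_s=S(a(s),vs/p)$ for $0\le s\le p$.
If $s\le p/2$, at least $\eps T/3$ typical weights are still untouched.
If $s\ge p/2$, the Gaussian part has variance at least $\eps/2$.
So $S_s$ smooths, uniformly in $s$, even after the moving term is deleted.
The deviations
\[
e_j(s)=\sum_t\big(a_t(s)^j-a_t^j\big)-\frac sp\sum_t\big((a_t')^j-a_t^j\big)
\]
vanish at $s=0$ and $s=p$, and satisfy $n^{j/2}(|e_j|+|\dot e_j|)\le CT^{-\eps}$.

\emph{Cancelling the deviations.}
Define the operators
\[
\cE_s=\sum_{j=2}^Le_j(s)\cL_j,\qquad
\cD=\sum_{j=2}^L\delta_j\cL_j,\qquad
\Pi_s=\sum_{m=0}^L\frac{(-\cE_s)^m}{m!}.
\]
Apply \eqref{eq:da} and the heat equation to $\Pi_sh$.
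The motion of $S_s$ contributes $(\dot\cE_s+\cD/p)\Pi_s$ and a remainder, and $\dot\Pi_s$ cancels all but the top term of $\dot\cE_s\Pi_s$.
Thus for $s\in(t-1,t)$,
\[
\frac{d}{ds}\E\,\Pi_sh(S_s)
=\frac1p\,\E\,\cD\Pi_sh+\frac1{L!}\,\E\,\dot\cE_s(-\cE_s)^Lh
+\dot a_t(2a_t(s))^L\,\E[g_t^\top(\partial^{L+1}\Pi_sh)g_t].
\]
By \eqref{eq:Lbound}, the first term is $O(p^{-1}\sum_jn^{j/2}|\delta_j|)$ and the second is $O(T^{-\eps L})$.
In the third term, condition on $g_t$.
The coefficient array of $g_t^\top\partial^{L+1}g_t$ has Frobenius norm $\|g_t\|^2n^{L/2}$, and the rest of $S_s$ smooths.
So the third term is $O(nT^{-\eps L})$.
Now integrate over $[0,p]$, using $\Pi_0=\Pi_p=1$ and $pnT^{-\eps L}\le C/T$.
\end{proof}

To pass from matrices to networks, define for a symmetric matrix $S$
\[
D_i=\max\{1/2,\,1+S_{ii}/\sqrt\tau\},\qquad
\cN(S)_{ij}=S_{ij}/\sqrt{D_iD_j}\quad(i\ne j).
\]
The Gram matrix of the residual noise vectors $(\sqrt{f_t}\,g_{ti})_t$ is $(\sum_tf_t)(I+S^0/\sqrt\tau)$.
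Bernstein's inequality gives $\max_i|S^0_{ii}|=O_P(\sqrt{\log n})$.
Hence $W=\cN(S^0)$ with probability tending to one, and
\begin{equation} \label{eq:transfer}
S\approx S^0\quad\Longrightarrow\quad\cN(S)\approx W .
\end{equation}

\begin{lemma} \label{lem:rdpg}
Suppose $S(a',v)\approx S^0$, where $v\le1$, $\|a'\|_2^2\le2$ and $\|a'\|_\infty^2\le1/n$.
Then there is a regular Gaussian RDPG $A\approx W$ with $\sigma^2=v+o(1)$.
Its dimension is at most the number of nonzero entries of $a'$.
\end{lemma}

\begin{proof}
Take $\xi_i=((g_{ti})_t,G_{ii})$, which determines $D_i$.
Then $\cN(S(a',v))$ is a Gaussian RDPG with positions $(\sqrt{a_t'/D_i}\,g_{ti})_t$ and edge variances $v/(D_iD_j)$.
Since $D_i\ge1/2$ and $D_i\to1$ in probability, $\sigma^2=v+o(1)$.

Reset the position of vertex $i$ to zero if $\sum_t(a_t')^2g_{ti}^2>4$.
By Bernstein's inequality, the probability that any position is reset is at most $2ne^{-cn}$.
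After this change, and given $\xi_1$, the weight $|A_{12}|$ is bounded by a sum of absolute values of two centered Gaussian variables of bounded variance.
So the model is regular, and \eqref{eq:transfer} completes the proof.
\end{proof}

\section{Controlling Spectra} \label{apx:spectra}

This appendix is needed only for Theorem~\ref{thm:dep}(b).
It shows that, after smoothing, a small orthogonally invariant matrix is visible only through the traces of its first few powers.
Fix $L$.
For $y\in\R^n$, put $\mu_j(y)=n^{-1}\sum_iy_i^j$ and $\mu(y)=(\mu_1(y),\dots,\mu_L(y))$.
Call $y$ \emph{spread} if $\|y\|_\infty\le C$ and the Hankel matrix $H(y)=[\mu_{j+l}(y)]_{0\le j,l<L}$ is at least $cI$.
Constants below depend on $L$ and on these two bounds.

\begin{lemma} \label{lem:moments}
There is a constant $c_0>0$ with the following property.
For spread $y$ and $\|\mu-\mu(y)\|\le c_0$, there is $z(y,\mu)\in\R^n$ with $\mu(z(y,\mu))=\mu$ and $z(y,\mu(y))=y$.
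The map $z$ is continuously differentiable, with derivative bounded by a constant when $\R^n$ carries the supremum norm.
\end{lemma}

\begin{proof}
Take $z_i=y_i+\sum_{l=0}^{L-1}\alpha_ly_i^l$.
At $\alpha=0$, the Jacobian of $\alpha\mapsto\mu(z)$ is $\diag(1,\dots,L)H(y)$, whose inverse is bounded.
The first two derivatives of $\mu(z)$ in $(y,\alpha)$ are bounded uniformly in $n$, for the supremum norm and $\|\alpha\|\le1$.
The implicit function theorem therefore applies on a neighborhood of constant size.
\end{proof}

\begin{lemma} \label{lem:traces}
Suppose $Y$ smooths, and that the law of $Y$ and the test function $h$ are invariant under orthogonal conjugation.
For $0<\lambda\le1$, put $\psi(x)=\E\,h(\lambda\sqrt n\diag(x)+Y)$.
If $x$ and $x'$ are spread, then
\[
|\psi(x)-\psi(x')|\le C\lambda n\,\|\mu(x)-\mu(x')\|+Cn^2\lambda^{L+1}.
\]
\end{lemma}

\begin{proof}
Let $F(X)=\E\,h(\lambda\sqrt n\,X+Y)$, so that $\|\nabla^\ell F\|_F\le C(\lambda\sqrt n)^\ell$.
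Fix a bounded vector $y$ with distinct entries.
For distinct indices, write
\[
F[i_1,\dots,i_\ell]=2^{\ell-1}\,\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_\ell i_1}F(\diag y).
\]
In particular, $F[i]$ is the $i$th partial derivative of $\psi$ at $y$.
Invariance of $F$ gives $X\,\partial F(X)=\partial F(X)\,X$.
Apply $\partial_{i_1i_2}\cdots\partial_{i_{\ell-1}i_\ell}$ to entry $(i_1,i_\ell)$ of this identity, and evaluate at $\diag y$.
The result is
\[
(y_{i_1}-y_{i_\ell})\,F[i_1,\dots,i_\ell]=F[i_1,\dots,i_{\ell-1}]-F[i_2,\dots,i_\ell].
\]
Thus $F[i_1,\dots,i_\ell]$ is the divided difference of the function $y_i\mapsto F[i]$ at the nodes $y_{i_1},\dots,y_{i_\ell}$.

By the bound on $\nabla^\ell F$, the mean square of $F[i_1,\dots,i_\ell]$ over all tuples is at most $C\lambda^{2\ell}$.
Choosing the nodes at random, we find $i_1,\dots,i_L$ such that
\[
|F[i_1,\dots,i_\ell]|\le C\lambda^\ell\quad(\ell\le L),
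\qquad
\sum_{i\notin\{i_1,\dots,i_L\}}|F[i_1,\dots,i_L,i]|\le Cn\lambda^{L+1}.
\]
Newton's interpolation formula then gives $F[i]=q(y_i)+\epsilon_i$.
Here $q$ has degree less than $L$ and coefficients $O(\lambda)$, and $\sum_i|\epsilon_i|\le Cn\lambda^{L+1}$.
So for every direction $\dot y$,
\begin{equation} \label{eq:grad}
|\ip{\nabla\psi(y)}{\dot y}|\le C\lambda\sum_{j=1}^L\Big|\sum_iy_i^{j-1}\dot y_i\Big|+Cn\lambda^{L+1}\|\dot y\|_\infty .
\end{equation}
By continuity, this also holds when entries of $y$ coincide.

It remains to join $x$ to $x'$ by a path along which $\mu$ moves linearly.
Change one coordinate at a time, giving a path $y(s)$, $0\le s\le n$.
By Steinitz's lemma, the order can be chosen so that $\mu_1,\dots,\mu_{2L}$ stay within $C/n$ of their linear interpolants.
Then $H(y(s))$ is within $C/n$ of a convex combination of $H(x)$ and $H(x')$, so $y(s)$ is spread.
Let $\bar\mu(s)$ be the linear interpolant from $\mu(x)$ to $\mu(x')$.
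The path $z(s)=z(y(s),\bar\mu(s))$ of Lemma~\ref{lem:moments} joins $x$ to $x'$.
It satisfies $\|z\|_\infty+\|\dot z\|_\infty\le C$ and $\sum_iz_i^{j-1}\dot z_i=(\mu_j(x')-\mu_j(x))/j$.
Integrating \eqref{eq:grad} along it completes the proof.
\end{proof}

\section{Proofs of Main Results} \label{apx:main}

In each impossibility proof we give a test that accepts $W$ with probability tending to one and rejects the model with probability tending to one.
In each use of Lemma~\ref{lem:compare}, the weight vectors are padded with zeros to a common length, and its parameter $\eps$ is taken small enough.

\begin{proof}[Proof of Theorem~\ref{thm:share}]
(a) For $3\le j\le2k+2$, the hypothesis gives $\theta^{1-2/j}\gg n^{-1/2}$.
Taking $M=\max\{\|K\|_j,\theta^{1-2/j}\}$ in \eqref{eq:cycle}, every regular model satisfies
\begin{equation} \label{eq:rel}
\cC_j=\tr K^j+o_P\big(\|K\|_j^j+\theta^{j-2}\big).
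\end{equation}
Accept if $|\theta^{2-j}\cC_j-m_j/m_2|\le\epsilon_n$ for all $2\le j\le2k+2$.
By Lemmas~\ref{lem:cycle} and~\ref{lem:truth}, $W$ is accepted with probability tending to one if $\epsilon_n\to0$ slowly enough.

Suppose that, along a subsequence, a regular model is accepted with probability bounded away from zero.
Along that subsequence, Lemma~\ref{lem:cycle} and \eqref{eq:rel} force the deterministic relations
\[
\sigma^2+\tr K^2\to1,\qquad
\tr K^j=\theta^{j-2}m_j/m_2+o\big(\|K\|_j^j+\theta^{j-2}\big)\quad(3\le j\le2k+2).
\]
For even $j$ we have $\|K\|_j^j=\tr K^j$, so $\|K\|_j^j=O(\theta^{j-2})$.
The same bound follows for odd $j$ from $\|K\|_j^{2j}\le\tr K^{j-1}\tr K^{j+1}$.
Hence $\theta^{2-j}\tr K^j\to m_j/m_2$ for $3\le j\le2k+2$.
Let $q$ attain the minimum in \eqref{eq:Lambda}.
Expanding $q^2$, whose constant term is $1$, we obtain
\[
\sigma^2\le\sigma^2+\tr\big[K^2q(K/\theta)^2\big]\longrightarrow
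\frac{\int f^2q(f)^2}{\int f^2}=\Lambda_k .
\]
This contradicts $\liminf\sigma^2>\Lambda_k$.

(b) Define linear functionals on polynomials by
\[
\ell_T(q)=\sum_t(a_t^0)^2q(f_t)-s\,q(0),
\qquad
\ell(q)=\frac{\int f^2q(f)}{\int f^2}-s\,q(0).
\]
Then $\ell_T(q)\to\ell(q)$.
Since $\Lambda_k>0$, either $k=0$ or $f$ is nonconstant.
In both cases, for nonzero $q$ of degree at most $k$, the function $fq(f)$ is not identically zero.
It follows that $\ell(xq^2)>0$, and that $\ell(q^2)>0$ if $q(0)=0$.
If $q(0)\ne0$, then $\ell(q^2)\ge(\Lambda_k-s)q(0)^2>0$.

So for large $n$, the forms $\ell_T(q_1q_2)$ and $\ell_T(xq_1q_2)$ are bounded and uniformly positive definite on polynomials of degree at most $k$.
We now construct a Gauss quadrature rule.
Take the first form as the inner product, and let $\mathcal J$ be the self-adjoint operator that represents the second.
Then $\mathcal J^i1=x^i$ for $i\le k$, so $\ip{\mathcal J^i1}{1}=\ell_T(x^i)$ for $i\le2k+1$.
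The spectral theorem gives nodes $z_0,\dots,z_k\in[c,C]$ and weights $\pi_l\ge0$ with
\[
\sum_l\pi_lz_l^i=\ell_T(x^i)\qquad(0\le i\le2k+1).
\]
Let $a'$ consist of $\lfloor\pi_l/(\theta z_l)^2\rfloor$ copies of $\theta z_l$ for each $l$, and take $v=s$.
In Lemma~\ref{lem:compare} with $a=a^0$, we then have $\delta_j=O(\theta^j)$ for $2\le j\le2k+3$, and $\delta_j=O(\theta^{j-2})$ for larger $j$.
So the distance between $S^0$ and $S(a',s)$ is at most
\[
C\Big(\frac nT+\frac{n^{k+2}}{T^{k+1}}\Big)\to0 .
\]
Lemma~\ref{lem:rdpg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(a) Put $\rho^4=\theta^2+n^{-2}$, so that $r_\star\asymp\theta^4/\rho^{12}$.
Choose $\omega\to\infty$ with $r\omega^3\ll r_\star$.
Accept if
\[
\cC_3\ge\theta m_3/(2m_2)\qquad\text{and}\qquad\cC_4\le\omega\rho^4 .
\]
Since $T\ll n^3$, relation \eqref{eq:rel} holds for $j=3$.
For $W$, Lemma~\ref{lem:truth} and \eqref{eq:cycle} also give $\cC_4=O_P(\rho^4)$.
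So $W$ is accepted with probability tending to one.

Consider a regular model of dimension $r$.
By passing to subsequences, it suffices to treat two cases.
If $\tr K^4>2\omega\rho^4$, then $\|K\|_4\gg n^{-1/2}$, so $\cC_4/\tr K^4\to1$ in probability by \eqref{eq:cycle}.
Otherwise, H\"older's inequality gives
\[
\|K\|_3^3\le r^{1/4}\|K\|_4^3\le(8r\omega^3\rho^{12})^{1/4}\ll\theta ,
\]
and $\cC_3=o_P(\theta)$ by \eqref{eq:rel}.
In both cases the model is rejected with probability tending to one.

(b) Let $a'$ consist of $r$ copies of the number $\alpha$ defined by $r\alpha^3=\sum_t(a_t^0)^3\asymp\theta$.
Then
\[
r\alpha^2\asymp(r/T)^{1/3}\to0,\qquad
r(\alpha\sqrt n)^4\asymp(r_\star/r)^{1/3}\to0 .
\]
In particular $(\alpha\sqrt n)^4\le1/r\le n^{-2\eps}\le T^{-2\eps/3}$ for large $n$.
So Lemma~\ref{lem:compare} applies with $a=a^0$ and $v=1-r\alpha^2$.
Here $\delta_2=\delta_3=0$, and for $j\ge4$,
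\[
n^{j/2}|\delta_j|\le r(\alpha\sqrt n)^4+Cn^2/T\to0 .
\]
Lemma~\ref{lem:rdpg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
(a) Since the diagonal is zero, $\tr A^3=n(n-1)(n-2)\,\cC_3$ is multilinear in the edges.
Its conditional mean is $\tr P^3$, and $|\tr P^3|\le n\|P\|^3\ll n^3\theta$.
Expanding in the centered edges, its conditional variance is at most
\[
C\big(\|P^2\|_F^2+n\|P\|_F^2+n^3\big)\le Cn^3\ll(n^3\theta)^2 .
\]
So $\cC_3=o_P(\theta)$ for $A$, whereas $\cC_3/\theta\to m_3/m_2>0$ in probability for $W$.

(b) We first extract an auxiliary Wishart matrix from a small part of $S^0$.
We then adjust its weights so that it absorbs the higher cumulants of the rest.

Since $\lambda_\star\le T^{-c}$, we can fix $L$ large enough for Lemma~\ref{lem:compare} and such that $n^2\lambda_\star^{L+1}\to0$.
We will choose a large constant $C_1$, and then a large constant $C_2$.
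Put $\lambda_0=C_1\lambda_\star$.
Choose a set $\mathcal I$ of frequencies with typical weights such that
\[
\lambda^2:=\sum_{t\in\mathcal I}(a_t^0)^2=(1+o(1))\,C_2^2\lambda_0^2 .
\]
Then $n\ll|\mathcal I|\ll T$.
Write $S^0=S_1+S_2$, where $S_1$ collects the terms in $\mathcal I$.
By Lemma~\ref{lem:smooth}, $S_2$ smooths.
For $w\in[0,3]^n$, let $Y(w)$ be an independent copy of $S(\lambda_0w/\sqrt n,0)$.
By \eqref{eq:norm}, $\|Y(w)\|\le C\lambda_0\sqrt n$, both with high probability and in every fixed moment.
Fix the spread vector $w_i=1+i/n$.

\emph{Step 1: absorbing the cumulants of $S_2$.}
For $3\le j\le L$,
\[
\Delta_j:=n^{j/2-1}\lambda_0^{-j}\sum_{t\notin\mathcal I}(a_t^0)^j
\le CC_1^{-j}\lambda_\star^{2j-6}\le CC_1^{-3}.
\]
Put $\Delta_1=\Delta_2=0$.
If $C_1$ is large, Lemma~\ref{lem:moments} gives $w'\in[0,3]^n$ with $\mu_j(w')=\mu_j(w)+\Delta_j$ for all $j\le L$.
Lemma~\ref{lem:compare} now applies with every $\delta_j$ equal to zero, and yields
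\begin{equation} \label{eq:step1}
S_2+Y(w)\approx Y(w')+\sqrt{1-\lambda^2}\,G .
\end{equation}

\emph{Step 2: extracting $Y(w)$ from $S_1$.}
Put $\hat S=S_1/(\lambda\sqrt n)$ and $\hat Y=Y(w)/(\lambda\sqrt n)$.
By \eqref{eq:norm}, $\|\hat S\|\le C$ and $\|\hat Y\|\le C/C_2$, with high probability and in every fixed moment.
The weights in $S_1$ are all of the same order, and their number is much larger than $n$.
Under these conditions the spectral distribution of $\hat S$ converges to the semicircle law on $[-2,2]$ \citep{WangPaul}.
Let $y\in\R^n$ be the vector of quantiles of that law, which is spread.
Then $\mu^*=(n^{-1}\E\tr\hat S^j)_{j\le L}$ satisfies $\mu^*-\mu(y)\to0$.

On a closed ball of small constant radius about $\mu(y)$, define the continuous map
\[
\Phi(\mu)=\Big(n^{-1}\,\E\tr\big(\diag z(y,\mu)+\hat Y\big)^j\Big)_{j\le L}.
\]
It satisfies $\|\Phi(\mu)-\mu\|\le C/C_2$.
For large $C_2$ and $n$, the map $\mu\mapsto\mu^*+\mu-\Phi(\mu)$ therefore sends the ball into itself.
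Brouwer's theorem gives $\mu$ with $\Phi(\mu)=\mu^*$.
Put $z=z(y,\mu)$.

Let $x$ and $x'$ be the eigenvalue vectors of $\hat S$ and of $\diag z+\hat Y$.
Both are spread with high probability: the first by the semicircle law, and the second by Weyl's inequality, as the ball is small and $C_2$ is large.
By construction $\E\mu(x)=\E\mu(x')$.
Each of the two matrices has the form $X=X_0+\sum_t\hat a_tg_tg_t^\top$, with $X_0$ deterministic and $\sum_t\hat a_t^2\le C/n$.
The Gaussian Poincar\'e inequality gives
\[
\Var\tr X^j\le4j^2\,\E\Big[\|X\|^{2j-2}\sum_t\hat a_t^2\|g_t\|^2\Big]\le C .
\]
Hence $n\,\E\|\mu(x)-\mu(x')\|\le C$.

Let $M=\lambda\sqrt n\,O\diag(z)O^\top$, where $O$ is an independent Haar orthogonal matrix.
The laws of $S_1+S_2$ and $M+Y(w)+S_2$ are orthogonally invariant, so invariant test functions determine the distance between them.
The eigenvalues of $M+Y(w)$ are distributed as $\lambda\sqrt n\,x'$.
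Lemma~\ref{lem:traces}, with $Y=S_2$, bounds the distance by $C\lambda+Cn^2\lambda^{L+1}+o(1)\to0$.
Together with \eqref{eq:step1}, this gives
\[
S^0\approx S:=M'+\sqrt{1-\lambda^2}\,G,\qquad M'=M+Y(w'),
\]
where $M'$ is independent of $G$.

\emph{Step 3: the network.}
With high probability $\|M'\|\le C\lambda_\star\sqrt n$; replace $M'$ by zero otherwise.
By \eqref{eq:transfer}, $A=\cN(S)\approx W$.
Given $M'$ and the diagonal of $G$, the edges of $A$ are independent and Gaussian, with means $M'_{ij}/\sqrt{D_iD_j}$ and variances $(1-\lambda^2)/(D_iD_j)$.
Since $D_i\ge1/2$, we have $\|P\|\le4\|M'\|$, and the variances are at most $4$.
Finally, $\max_i|D_i-1|=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
(i) Let $y_i$ be the coordinates of $Z_i/(\nu_i\sum_tf_t)^{1/2}$ at the signal frequencies.
These are independent of $S^0$.
With probability tending to one,
\[
x_i=\frac{y_i}{\sqrt{\|y_i\|^2+D_i}},\qquad
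b_i^2=\frac{D_i}{\|y_i\|^2+D_i},\qquad W=\cN(S^0).
\]
So $R$ is a function of $(y_i)$ and $S^0$ through \eqref{eq:decomp}.
Each construction above produced a matrix $S\approx S^0$ with $A=\cN(S)$ with high probability.
Take $S$ independent of $(y_i)$, add $y_i$ to the latent variables, and define $x_i',b_i'$ by the same formulas.

(ii) Under Assumption~\ref{as:signal}, $\max_i|b_i^2/\beta-1|=o_P(1)$, and likewise for the $b_i'$.
Let $\bar b_i$ be $b_i/\sqrt\beta$ clipped to an interval that shrinks slowly to $\{1\}$, and define $\bar b_i'$ in the same way.
The (b) parts follow from (i) on replacing $A_{ij}$ by $\bar b_i'\bar b_j'A_{ij}$.

For the (a) parts, note that with high probability $R$ itself has the form of $R'$, with $A^0_{ij}=\bar b_i\bar b_jW_{ij}$.
Moreover $\E x_1x_1^\top\succeq2c_1I$ for a constant $c_1>0$.
Since $\bar b_i$ is unchanged by sign changes of the coordinates of $u_i$, Lemma~\ref{lem:truth} holds for $A^0$ with the same proof.
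We remove the low-rank term using held-out vertices, which preserves the latent position structure.

Take disjoint vertex sets $J_0,J,J'$ of size $p=\lfloor n/3\rfloor$.
Let $U\Sigma V^\top$ be the rank $d$ truncated singular value decomposition of $R'_{JJ'}/p$.
Reject if $\Sigma$ has a diagonal entry below $c_1$.
For $R$ this has probability tending to zero.
Otherwise, for distinct $i,j\in J_0$, put
\[
\Psi_{ij}=p^{-1}R'_{iJ'}V\Sigma^{-1}U^\top R'_{Jj},
\qquad
\hat A_{ij}=\eta^{-1}\Big(R'_{ij}-\frac{\Psi_{ij}+\Psi_{ji}}2\Big),
\]
and apply the test of Theorem~\ref{thm:share}(a) or~\ref{thm:dim}(a) to $\hat A$.

Let $x'_J$ be the matrix with rows $x_l'$, $l\in J$, and set
\begin{gather*}
M_1=(x'_J)^\top U/\sqrt p,\qquad M_2=(x'_{J'})^\top V/\sqrt p,\qquad \Delta=U^\top A_{JJ'}V/p,\\
e_i=U^\top A_{Ji}/\sqrt p,\qquad e_i'=V^\top A_{J'i}/\sqrt p,\qquad \bar e_i=\|e_i\|+\|e_i'\|.
\end{gather*}
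Then $\|M_1\|,\|M_2\|\le1$, $\Sigma=M_1^\top M_2+\eta\Delta$, and
\[
\Psi_{ij}=(M_2^\top x_i'+\eta e_i')^\top(M_1^\top M_2+\eta\Delta)^{-1}(M_1^\top x_j'+\eta e_j).
\]
Fix a large constant $C_0$.
We have $\|\Delta\|\le\|A_{JJ'}\|_F/p$ and $\|e_i\|^2\le p^{-1}\sum_{l\in J}A_{il}^2$.
Given $\xi_i$, the last average has mean at most $B$ and variance at most $B^2/p$.
So with probability $1-O(C_0^{-2})$, both $\|\Delta\|\le C_0$ and $\max_i\bar e_i\le C_0$.
On this event $M_1^\top M_2$ has a bounded inverse for large $n$, and $M_2(M_1^\top M_2)^{-1}M_1^\top=I$.
Therefore
\begin{equation} \label{eq:heldout}
|\hat A_{ij}-A_{ij}|\le C\big(\|\Delta\|+\bar e_i+\bar e_j\big).
\end{equation}

Let $\cF$ be generated by the latent variables and edges within $J\cup J'$.
Condition on $\cF$, with $\|\Delta\|\le C_0$, and reset $e_i,e_i'$ to zero whenever $\bar e_i>C_0$.
The triples $(\xi_i,e_i,e_i')$, $i\in J_0$, are then i.i.d., and $\hat A-A$ is a kernel in these triples of rank at most $3d$.
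By \eqref{eq:heldout}, $\hat A$ is a regular latent position model, with the same $\sigma^2$ as $A$ and with dimension at most $r+3d$.
The earlier tests reject every sequence of such models, and so they reject uniformly.
For Theorem~\ref{thm:dim} we choose $\omega$ with $(r+3d)\omega^3\ll r_\star$, which is possible since $r_\star\to\infty$.
Thus $R'$ is accepted with probability $O(C_0^{-2})+o(1)$, and $C_0$ is arbitrary.

It remains to show that $R$ is accepted.
By \eqref{eq:norm}, $\|W\|=O_P(\sqrt n)$.
Hence $\|\Delta\|=O_P(n^{-1/2})$, and the Gram matrix $I+W/\sqrt\tau$ of the $u_l$ has norm $O_P(1)$.
Since $\tau\|\E u_1u_1^\top\|\le C$, it follows that $\E[\bar e_i^{\,2}\mid\cF]=O_P(1/n)$.
By \eqref{eq:heldout}, the kernel of $\hat A$ differs from that of $A^0$ by $O_P(n^{-1/2})$ in the Schatten $2$-norm, and so in every Schatten $j$-norm with $j\ge2$.
This error is $O_P(\rho)$, and it is $o_P(\theta^{1-2/j})$ for each $j$ at which the tests use the limit of $\theta^{2-j}\cC_j$.
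So the cycle counts of $\hat A$ obey the same estimates as those of $W$.
If $\epsilon_n\to0$ slowly enough, $R$ is accepted with probability tending to one.
\end{proof}

\end{document}
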